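# A Simpler Analysis of Agnostic Pool-based Active Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the instance-dependent label complexity bound of Katz-Samuels, Zhang, Jain and Jamieson (2021) for agnostic pool-based active classification. The bound rests on an estimator whose error is controlled by a Gaussian width, with no term involving the largest importance weight. That estimator was obtained from generic chaining and Talagrand's majorizing measure theorem. We give a short, self-contained replacement with explicit constants. The estimator averages a clipped importance-weighted sum over a random direction, and its analysis is a single change of measure. It needs no admissible sequence, no union bound over hypotheses and no form of the majorizing measure theorem as input. We then deduce the fixed confidence and fixed budget guarantees at full strength.

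## 1 Introduction

When unlabeled examples are plentiful and labels are expensive, a learner can save effort by choosing which labels to request. Katz-Samuels et al. (2021) make this choice by experimental design. Their algorithm, ACED, finds an $\epsilon$-good classifier with probability $1-\delta$ using on the order of $\log(1/\epsilon)[\rho^*(\epsilon)\log(1/\delta)+\gamma^*(\epsilon)]$ labels. Here $\rho^*$ is a variance term and $\gamma^*$ is a squared Gaussian width.

The difficulty is to estimate all differences in error at once. Importance-weighted estimates have the right variance, but their tails are too heavy for a Gaussian bound. The original solution applies a separately tuned estimator to each link of a generic chain. This has two drawbacks. First, the estimator depends on a nearly optimal admissible sequence, which is not given explicitly. Second, passing from that sequence to the Gaussian width requires the hard direction of the majorizing measure theorem.

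We remove both drawbacks by writing each hypothesis as the mean of an explicit random vector. The second moment of this vector, and its relative entropy to a common reference distribution, are bounded directly in terms of the Gaussian width.

### 1.1 Preliminaries

We identify a hypothesis with its labeling of the $n$ examples in the pool, so that $\mathcal H\subset\{0,1\}^n$. Querying example $i$ returns an independent $\mathrm{Bern}(\eta_i)$ label, where $\eta\in[0,1]^n$ is unknown. For $z\in[0,1]^n$ let
$$
\mathrm{err}(h,z)=\frac1n\sum_{i=1}^n\big[z_i+h_i(1-2z_i)\big],\qquad \mathrm{err}(h)=\mathrm{err}(h,\eta).
$$
Fix a minimizer $h^*$ of $\mathrm{err}$ over $\mathcal H$, and put $\Delta_h=\mathrm{err}(h)-\mathrm{err}(h^*)$.

**Problem.** Using few queries, output with probability at least $1-\delta$ a hypothesis that is *$\epsilon$-good*, meaning $\Delta_h\le\epsilon$.

Throughout, $\|\cdot\|$ is the Euclidean norm and $\lesssim$ hides an absolute constant. For relative entropy we use the chain rule, the data processing inequality, the formula $\mathrm{KL}(N(a,\sigma^2I)\,\|\,N(b,\sigma^2I))=\|a-b\|^2/(2\sigma^2)$, and the change of measure inequality
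$$
\mathbb E_P F\le \mathrm{KL}(P\|Q)+\log\mathbb E_Q e^{F}. \tag{1}
$$
The last is Jensen's inequality under $P$, applied to the logarithm of $e^F/(dP/dQ)$.

### 1.2 Main contributions

- We give an elementary representation of the points of any finite set as means of random vectors controlled by its Gaussian width (Proposition 1).
- From it we derive the estimator theorem of Katz-Samuels et al. (2021), for arbitrary finite sets of real vectors (Theorem 1). Appendices A and B contain the entire proof.
- We prove their label complexity bound (Theorem 2), whose proof they omit with a reference to earlier work.
- We obtain their fixed budget bound (Theorem 3) with one application of Theorem 1 per round.

The three theorems carry the same numbers as in their paper.

## 2 Experimental Design and Gaussian Width

The Gaussian width of a nonempty bounded set $V\subset\mathbb R^n$ is $w(V)=\mathbb E\sup_{v\in V}\langle\zeta,v\rangle$, where $\zeta\sim N(0,I)$. It is monotone and additive under Minkowski sums. It is unchanged by translating, reflecting or taking the convex hull. Considering two-point subsets gives
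$$
\operatorname{diam}(V)\le\sqrt{2\pi}\,w(V). \tag{2}
$$

A *design* is a probability vector $\lambda$ on $[n]$. Let $M_\lambda$ be the diagonal matrix with entries $1/(n\sqrt{\lambda_i})$. For finite $U\subset\mathbb R^n$ write
$$
w_\lambda(U)=w(M_\lambda U),\qquad d_\lambda(U)=\operatorname{diam}(M_\lambda U).
$$
Coordinates on which all points of $U$ agree are ignored. If $\lambda$ vanishes on any other coordinate, both quantities are infinite. With this convention they are continuous $[0,\infty]$-valued functions of $\lambda$, so the minima below are attained. By Cauchy–Schwarz, every design satisfies
$$
|\mathrm{err}(h)-\mathrm{err}(h')|\le\tfrac1n\|h-h'\|_1\le\|M_\lambda(h-h')\|. \tag{3}
$$

The complexity measures of Katz-Samuels et al. (2021) are
$$
\rho^*(\epsilon)=\min_\lambda\max_{u\in U_*}\|M_\lambda u\|^2,\qquad
\gamma^*(\epsilon)=\min_\lambda w_\lambda(U_*)^2,\qquad
U_*=\Big\{\frac{h^*-h}{\max(\Delta_h,\epsilon)}:h\in\mathcal H\Big\}.
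$$
Note that $0\in U_*$.

### 2.1 Sidestepping the Majorizing Measure Theorem

The following statement supplies all the geometry that the estimator needs. It is proved in Appendix A.

**Proposition 1.** *Let $V\subset\mathbb R^n$ be finite, with $0\in V$. There are countably supported distributions $Q$ and $(P_v)_{v\in V}$ on $\mathbb R^n$ such that, for every $v\in V$,*
$$
\mathbb E_{\theta\sim P_v}\theta=v,\qquad
\mathbb E_{\theta\sim P_v}\|\theta\|^2+\mathrm{KL}(P_v\|Q)\le 32\,w(V)+6\|v\|^2 .
$$

To sample from $P_v$, add Gaussian noise to $v$ at two consecutive, randomly chosen scales. Round both results to $V$ and return their rescaled difference.

**Main takeaway.** By (1), estimating a linear function at $v$ by averaging over $P_v$ costs a second moment plus a relative entropy. Proposition 1 bounds exactly this sum.

### 2.2 Comparison with Generic Chaining

The original argument uses a tail bound for a ridge estimator, an admissible sequence, a union bound over the pairs at each level, a chaining sum and the majorizing measure theorem.

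For the last ingredient one can now substitute the short proofs of Zadik (2026) or Pathak and Zhivotovskiy (2026b). These start from an identity between the Gaussian width and the integrated risk of least squares. They then pass to Bayes risks, to the rate-distortion integral of Liu (2025), and by duality to a majorizing measure. That measure must still be converted into an admissible sequence.

We keep only the starting point, in a one-sided dyadic form proved by a telescoping sum. Dyadic scales thus remain in our argument, but none of the intermediate functionals, the duality or the conversion is needed.

## 3 Fixed Confidence Algorithm

**Algorithm 1 (ACED; Katz-Samuels et al., 2021).** Set $\mathcal H_1=\mathcal H$ and $K=\lceil\log_2(1/\epsilon)\rceil$. For $k=1,\dots,K$, while $|\mathcal H_k|>1$:

1. Put $\delta_k=\delta/(2k^2)$. Let $\lambda_k$ minimize $w_\lambda(\mathcal H_k)^2+2\log(1/\delta_k)\,d_\lambda(\mathcal H_k)^2$, and let $\tau_k$ be the minimum.
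2. Query $N_k=\lfloor c\,\tau_k4^{k+1}\rfloor$ examples drawn i.i.d. from $\lambda_k$, where $c=2^{16}$.
3. Let $\hat\eta_k$ be the estimator of Theorem 1 for $\mathcal H_k$ and $\delta_k$. If $N_k=0$, take $\hat\eta_k\equiv1/2$.
4. Form $\mathcal H_{k+1}$ by deleting each $h\in\mathcal H_k$ such that $\mathrm{err}(h,\hat\eta_k)-\mathrm{err}(h',\hat\eta_k)\ge2^{-k-1}$ for some $h'\in\mathcal H_k$.

Return any remaining hypothesis.

The original pseudocode leaves implicit the rounding of $N_k$ and the stop at accuracy $\epsilon$. We have spelled out both.

**Theorem 1.** *Let $U\subset\mathbb R^n$ be finite and nonempty, and let $\delta\in(0,1)$. Suppose $t\ge1$ examples are drawn i.i.d. from a design $\lambda$ and queried. There is an estimator $\hat\eta\in[0,1]^n$, depending only on $U,\lambda,\delta$ and the observations, such that with probability at least $1-\delta$,*
$$
\max_{u,u'\in U}\frac2n\big|\langle u-u',\hat\eta-\eta\rangle\big|
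\le\frac{128\,w_\lambda(U)+20\,d_\lambda(U)\sqrt{\log(2/\delta)}}{\sqrt t}.
$$

For $U=\mathcal G\subset\mathcal H$ this is the original Theorem 1. Indeed, the left side is then
$$
\max_{h,h'\in\mathcal G}\big|[\mathrm{err}(h,\hat\eta)-\mathrm{err}(h',\hat\eta)]-[\mathrm{err}(h)-\mathrm{err}(h')]\big|,
$$
and $d_\lambda(\mathcal G)^2=\max_{h,h'\in\mathcal G}\sum_i\mathbf 1\{h_i\ne h_i'\}/(n^2\lambda_i)$.

**Theorem 2.** *Let $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 returns an $\epsilon$-good hypothesis and its number of queries satisfies*
$$
\sum_k N_k\lesssim\lceil\log_2(1/\epsilon)\rceil\,\big[\rho^*(\epsilon)\log(1/\delta)+\gamma^*(\epsilon)\big].
$$

## 4 Fixed Budget Algorithm

Suppose instead that the learner may make at most $T$ queries and wants a small probability of failure.

**Algorithm 2 (Fixed Budget ACED; Katz-Samuels et al., 2021).** Set $K=\lfloor\log_2(1/\epsilon)\rfloor$, $N=\lfloor T/\log_2(1/\epsilon)\rfloor$ and $\hat\eta_0=0$. For $k=1,\dots,K$:

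1. Let $\tilde h_k$ minimize $\mathrm{err}(\cdot,\hat\eta_{k-1})$ over $\mathcal H$. Put
$$
b_k(h)=2^{1-k}+\mathrm{err}(h,\hat\eta_{k-1})-\mathrm{err}(\tilde h_k,\hat\eta_{k-1}),\qquad
U_k=\Big\{\frac{\tilde h_k-h}{b_k(h)}:h\in\mathcal H\Big\}.
$$
2. Query $N$ examples drawn i.i.d. from a design $\lambda_k$ minimizing $w_\lambda(U_k)$, and compute an estimate $\hat\eta_k$.

Return a minimizer $\hat h$ of $\mathrm{err}(\cdot,\hat\eta_K)$ over $\mathcal H$.

**Theorem 3.** *Let $n\ge2$, $T\in\mathbb N$ and $\epsilon\in(0,1/2]$, so that there is at least one round. The estimators $\hat\eta_k$ can be chosen so that, for an absolute constant $c'>0$,*
$$
\mathbb P(\Delta_{\hat h}\ge\epsilon)\le\log(n/\epsilon)\exp\Big(-\frac{c'\,T}{\log(1/\epsilon)\,[\gamma^*(\epsilon)+\rho^*(\epsilon)]}\Big).
$$

### 4.1 Discussion of Theorem 1

Since Theorem 1 allows real vectors, it applies directly to the normalized set $U_k$. The original proof of Theorem 3 instead builds an estimator for each level set of the estimated gaps and then reconciles them.

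The distributions $P_v$ are explicit. A draw requires at most two nearest-point computations. When $U$ is a set of classifiers, each of these is a weighted classification problem over $U$, because $h_i^2=h_i$. We make no claim about the cost of the final step, which fits a vector $\hat\eta$ to the directional estimates.

## 5 Related Work and Discussion

**Active Classification and Bandits.** Both algorithms and the three guarantees are due to Katz-Samuels et al. (2021), building on Katz-Samuels et al. (2020). The elimination argument in Appendix C and the induction on estimated gaps in Appendix D follow the pattern of those papers.

**Robust Mean Estimation.** The exponential moment bound for a truncated sum is Catoni's (2012) device. Catoni and Giulini (2017) average such a sum over a Gaussian perturbation of the direction, apply (1), and fit a vector to the results. Appendix B is their scheme with $P_v$ in place of the Gaussian. Camilleri et al. (2021) use robust estimators in experimental design together with a union bound. Bartl and Mendelson (2025) obtain Gaussian width bounds for uniform mean estimation through generic chaining.

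**Gaussian Width and Estimation.** Inequality (4) below is a dyadic version of the identities of Pathak and Zhivotovskiy (2026a, Theorem 2.2) and Zadik (2026, Proposition 2.3). Related penalized maxima appear in Chatterjee (2014) and in the interpolation method of van Handel (2018).

The work closest to ours in spirit is that of Khribch and Chérief-Abdellatif (2026). They prove the sub-Gaussian comparison theorem by following posterior means across noise levels and bounding information by estimation error. Their theorem does not apply here as it stands: importance-weighted sums are not sub-Gaussian at the scale of their variance, and clipped sums are not linear in the direction. Our relative entropy computation is a discrete analogue of Duncan's (1970) formula.

**Chaining and Change of Measure.** These tools have been combined by Audibert and Bousquet (2007), Asadi et al. (2018) and Zhou et al. (2022). Replacing a telescoping series by one randomly selected term is the debiasing method studied by Rhee and Glynn (2015). Proposition 1 can be viewed as an entropic counterpart of Talagrand's (1987) convex hull theorem. Our contribution is its direct construction and its use to obtain Theorem 1.

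## Appendix A: Proof of Proposition 1

Let $\Pi(z)$ be a point of $V$ nearest to $z$, with ties broken by a fixed ordering. Fix $v\in V$.

**Step 1: Define the distributions.** Draw $Z_k\sim N(v,4^{-k}I)$ independently for $k\ge1$. Put $x_0=0$ and $x_k=\Pi(Z_k)$. Independently draw $J$ with $\mathbb P(J=k)=2^{-k}$ for $k\ge1$. Let $P_v$ be the law of
$$
\theta=2^J(x_J-x_{J-1}).
$$
Let $Q$ be the law of the same expression when each $Z_k$ is instead drawn, given the past, from $N(x_{k-1},4^{-k}I)$. Then $Q$ does not depend on $v$.

Expectations below refer to the first construction. Write
$$
a_k=\mathbb E\|x_k-v\|^2,\qquad B=\sum_{k\ge1}2^ka_k,
$$
and note that $a_0=\|v\|^2$.

**Step 2: Bound the rounding errors.** For $\zeta\in\mathbb R^n$ and $s\ge0$ define
$$
f(s)=\max_{x\in V}\Big[\langle\zeta,x-v\rangle-\frac s2\|x-v\|^2\Big].
$$
The function $f$ is nonincreasing, and taking $x=v$ shows $f\ge0$. For $s>0$, completing the square shows that the maximum is attained at $\Pi(v+\zeta/s)$. Using this point as a candidate for $f(s/2)$ gives
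$$
f(s/2)-f(s)\ge\frac s4\,\|\Pi(v+\zeta/s)-v\|^2 .
$$
Sum over $s=2^k$, $k\ge1$. The left sides telescope to at most $f(0)$. Now take $\zeta\sim N(0,I)$. Then $\mathbb Ef(0)=w(V)$, and $\Pi(v+2^{-k}\zeta)$ has the law of $x_k$. Hence
$$
B\le4\,w(V). \tag{4}
$$

**Step 3: Compute the moments and the relative entropy.** Since $\|x_k-x_{k-1}\|^2\le2\|x_k-v\|^2+2\|x_{k-1}-v\|^2$,
$$
\mathbb E\|\theta\|^2=\sum_{k\ge1}2^k\,\mathbb E\|x_k-x_{k-1}\|^2\le\sum_{k\ge1}2^{k+1}(a_k+a_{k-1})=6B+4a_0 .
$$
In particular $\theta$ is integrable. By (4) we have $a_k\to0$, so
$$
\mathbb E\theta=\sum_{k\ge1}\mathbb E[x_k-x_{k-1}]=\lim_{k\to\infty}\mathbb Ex_k=v .
$$

Given the past, the two conditional laws of $Z_j$ have relative entropy $4^j\|x_{j-1}-v\|^2/2$. In both constructions $J$ has the same law, and $\theta$ is the same function of $(J,Z_1,\dots,Z_J)$. Data processing and the chain rule therefore give
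$$
\mathrm{KL}(P_v\|Q)\le\sum_{k\ge1}2^{-k}\sum_{j=1}^k\frac{4^ja_{j-1}}2=\sum_{j\ge1}2^ja_{j-1}=2B+2a_0 .
$$
The two bounds add up to $8B+6a_0\le32\,w(V)+6\|v\|^2$. $\square$

## Appendix B: Proof of Theorem 1

We may assume $0<d_\lambda(U)<\infty$ and, by translating, that $0\in U$. Coordinates with $\lambda_i=0$ then vanish on $U$ and are never sampled, so we discard them. Put
$$
V=t^{-1/2}M_\lambda U,\qquad D=\operatorname{diam}(V),\qquad \ell=\log(2/\delta),\qquad m(z)_i=\sqrt{t\lambda_i}\,(1-2z_i),
$$
and write $m=m(\eta)$. If $v\in V$ corresponds to $u\in U$, then $\langle v,m(z)-m\rangle=-\frac2n\langle u,z-\eta\rangle$. It thus suffices to find $\hat\eta$ such that, with probability at least $1-\delta$,
$$
\max_{v,v'\in V}|\langle v-v',m(\hat\eta)-m\rangle|\le4R,\qquad R:=32\,w(V)+5D\sqrt\ell. \tag{5}
$$

**Step 1: Estimate one direction.** Let $(I_s,y_s)_{s\le t}$ be the queried indices and their labels. Set $X_s=(1-2y_s)\mathbf e_{I_s}/\sqrt{t\lambda_{I_s}}$. For every $\theta$,
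$$
\mathbb E\langle\theta,X_s\rangle=\langle\theta,m\rangle/t,\qquad\mathbb E\langle\theta,X_s\rangle^2=\|\theta\|^2/t .
$$
Let $\psi(x)=\max(-1,\min(x,1))$ and $S(\theta)=\sum_{s\le t}\psi(\langle\theta,X_s\rangle)$.

The function $\psi$ is odd and satisfies $e^{\psi(x)}\le1+x+x^2$. This is the usual bound on $e^x$ for $|x|\le1$, while the right side exceeds $3$ for $x>1$ and exceeds $1$ for $x<-1$. By independence,
$$
\mathbb Ee^{\pm S(\theta)}\le\Big(1+\frac{\pm\langle\theta,m\rangle+\|\theta\|^2}{t}\Big)^t\le e^{\pm\langle\theta,m\rangle+\|\theta\|^2}.
$$
Consequently $F(\theta)=|S(\theta)-\langle\theta,m\rangle|-\|\theta\|^2$ satisfies $\mathbb Ee^{F(\theta)}\le2$ for each fixed $\theta$.

**Step 2: Estimate all directions.** Let $\beta=\sqrt{\ell/6}/D$ and apply Proposition 1 to $\beta V$. Define the statistics
$$
L(v)=\beta^{-1}\,\mathbb E_{\theta\sim P_{\beta v}}S(\theta),\qquad v\in V .
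$$
By Fubini's theorem and Markov's inequality, the sample satisfies $\mathbb E_{\theta\sim Q}e^{F(\theta)}\le2/\delta$ with probability at least $1-\delta$. Suppose this event holds. Since $P_{\beta v}$ has mean $\beta v$, inequality (1) gives, for all $v\in V$ simultaneously,
$$
\begin{aligned}
\beta\,|L(v)-\langle v,m\rangle|
&\le\mathbb E_{\theta\sim P_{\beta v}}\big[F(\theta)+\|\theta\|^2\big]\\
&\le\ell+\mathrm{KL}(P_{\beta v}\|Q)+\mathbb E_{\theta\sim P_{\beta v}}\|\theta\|^2\\
&\le\ell+32\beta\,w(V)+6\beta^2D^2 .
\end{aligned}
$$
Dividing by $\beta$ yields $|L(v)-\langle v,m\rangle|\le32\,w(V)+2D\sqrt{6\ell}\le R$.

**Step 3: Fit a vector.** Let $\hat\eta$ minimize $\max_{v\in V}|L(v)-\langle v,m(z)\rangle|$ over $z\in[0,1]^n$. On the event of Step 2, the candidate $z=\eta$ has value at most $R$, and hence so does $\hat\eta$. Thus $|\langle v,m(\hat\eta)-m\rangle|\le2R$ for every $v\in V$, which implies (5). $\square$

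## Appendix C: Fixed Confidence Proof

We prove Theorem 2. Abbreviate $\rho^*(\epsilon)$ and $\gamma^*(\epsilon)$ to $\rho^*$ and $\gamma^*$.

**Step 1: Correctness.** Call round $k$ *accurate* if it estimates every difference in error within $\mathcal H_k$ with error less than $2^{-k-1}$.

If $N_k\ge1$, then $N_k\ge c\,\tau_k4^{k+1}/2$. Also $\log(2/\delta_k)\le2\log(1/\delta_k)$. By Theorem 1, with probability at least $1-\delta_k$ given the past, the error is at most
$$
148\sqrt{\tau_k/N_k}\le148\sqrt{2/c}\;2^{-k-1}<2^{-k-1}.
$$
If $N_k=0$, all estimated differences vanish. By (3), the error is then at most $d_{\lambda_k}(\mathcal H_k)\le\sqrt{\tau_k}<2^{-k-1}$.

Since $\sum_k\delta_k\le\delta$, all rounds are accurate with probability at least $1-\delta$. Assume this from now on. An accurate round never deletes $h^*$, and comparison with $h^*$ deletes every $h$ with $\Delta_h\ge2^{-k}$. Therefore
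$$
h^*\in\mathcal H_k\subset\mathcal S_k:=\{h\in\mathcal H:\Delta_h\le2^{1-k}\}.
$$
The output is either $h^*$ or a member of $\mathcal S_{K+1}$, so it is $\epsilon$-good.

**Step 2: The cost of a round.** Let $\lambda$ be the average of designs $\lambda'$ and $\lambda''$ attaining $\rho^*$ and $\gamma^*$ respectively. Put $W=\operatorname{conv}(M_\lambda U_*)$. Then
$$
\max_{v\in W}\|v\|^2\le2\rho^*,\qquad w(W)^2\le2\gamma^* .
$$
The first bound follows from $\lambda\ge\lambda'/2$. For the second, $\lambda\ge\lambda''/2$ shows that $\sqrt2M_{\lambda''}\zeta$ is distributed as $M_\lambda\zeta$ plus an independent centered Gaussian vector, and Jensen's inequality applies.

For $k\le K$ and $h\in\mathcal S_k$ we have $\max(\Delta_h,\epsilon)\le2^{1-k}$. Since $0\in U_*$, it follows that
$$
V_k:=2^{k-1}M_\lambda(h^*-\mathcal S_k)\subset W.
$$
Let $v_k$ be a longest vector in $V_k$. Evaluating the objective of round $k$ at $\lambda$ gives
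$$
4^{k-1}\tau_k\le w(V_k)^2+8\|v_k\|^2\log(2k^2/\delta).
$$
Hence
$$
\sum_kN_k\lesssim K\big[\gamma^*+\rho^*\log(1/\delta)\big]+\log(K+1)\sum_{k=1}^K\|v_k\|^2 . \tag{6}
$$

**Step 3: Absorb the union bound over rounds.** Bounding $\|v_k\|^2$ by $2\rho^*$ in (6) would leave an extra factor of order $\log\log(1/\epsilon)$. To remove it we use Sudakov's inequality (Vershynin, 2018, Theorem 7.4.1): if a set contains $p+1$ points at pairwise distances at least $r$, its Gaussian width is $\gtrsim r\sqrt{\log(p+1)}$.

Let $j<k$. In units of $1/(n\sqrt{\lambda_i})$, the $i$th coordinate of $v_j$ lies in $\{0,\pm2^{j-1}\}$ and that of $v_k$ lies in $\{0,\pm2^{k-1}\}$. Comparing coordinates gives $\|v_j-v_k\|\ge\|v_j\|$.

Let $r_1\ge\dots\ge r_K$ be the norms of the $v_k$ in decreasing order. The $p$ longest vectors, together with $0$, lie in $W$ and have pairwise distances at least $r_p$. So $r_p^2\lesssim\gamma^*/\log(p+1)$, and
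$$
\sum_{k=1}^K\|v_k\|^2\lesssim\gamma^*\sum_{p=1}^K\frac1{\log(p+1)}\lesssim\frac{K\gamma^*}{\log(K+1)} .
$$
Substituting into (6) completes the proof. $\square$

## Appendix D: Fixed Budget Proof

We prove Theorem 3, again writing $\gamma^*$ for $\gamma^*(\epsilon)$. We may assume that some $h$ has $\Delta_h\ge\epsilon$, since otherwise the algorithm cannot fail. Then (2) and (3) give $\gamma^*\ge1/(2\pi)$.

**Step 1: Construct the estimator.** Let $w_k=w_{\lambda_k}(U_k)$ and $\delta_k=2\exp(-c_0N/w_k^2)$, where $c_0>0$ is a small absolute constant. If $\delta_k<1$, let $\hat\eta_k$ be the estimator of Theorem 1 for $U_k$ and $\delta_k$. Otherwise let $\hat\eta_k=0$.

In the first case $\log(2/\delta_k)>\log2$. By (2), the bound in Theorem 1 is then $\lesssim w_k\sqrt{\log(2/\delta_k)/N}=\sqrt{c_0}$. Choose $c_0$ to make this bound at most $1/32$. Since $0\in U_k$, in either case the following holds with probability at least $1-\delta_k$ given the past:
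$$
\frac2n\big|\langle\tilde h_k-h,\hat\eta_k-\eta\rangle\big|\le\frac{b_k(h)}{32}\qquad\text{for all }h\in\mathcal H. \tag{7}
$$

**Step 2: Correctness.** We claim that if (7) holds in every round before round $k$, then
$$
\tfrac12(\Delta_h+2^{1-k})\le b_k(h)\le2(\Delta_h+2^{1-k})\qquad\text{for all }h\in\mathcal H. \tag{8}
$$
For $k=1$, both $b_1(h)$ and $\Delta_h+1$ lie in $[1,2]$.

Suppose (7) and (8) hold in round $k$, and put $g(h)=\mathrm{err}(h,\hat\eta_k)-\mathrm{err}(h^*,\hat\eta_k)$. Then
$$
|g(h)-\Delta_h|\le\frac{b_k(h)+b_k(h^*)}{32}\le\frac{\Delta_h+2^{-k}}4 . \tag{9}
$$
In particular $-2^{-k}/4\le\min g\le0$. Since $b_{k+1}(h)=2^{-k}+g(h)-\min g$, this quantity lies between $\frac34(\Delta_h+2^{-k})$ and $\frac32(\Delta_h+2^{-k})$. This proves the claim.

If (7) holds in all $K$ rounds, apply (9) with $k=K$ to $\hat h$. As $g(\hat h)\le0$, we obtain $\Delta_{\hat h}\le2^{-K}/3<\epsilon$.

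**Step 3: Bound the probability of error.** Suppose (8) holds in a round $k\le K$. Then $b_k(h)\ge\frac12\max(\Delta_h,\epsilon)$. Also $b_k(h)\ge b_k(\tilde h_k)\ge\frac12\max(\Delta_{\tilde h_k},\epsilon)$. Therefore
$$
\frac{\tilde h_k-h}{b_k(h)}=\frac{h^*-h}{b_k(h)}-\frac{h^*-\tilde h_k}{b_k(h)}\in2\operatorname{conv}U_*-2\operatorname{conv}U_* .
$$
It follows that $w_\lambda(U_k)\le4w_\lambda(U_*)$ for every design, so $w_k^2\le16\gamma^*$. Summing over the first round in which (7) fails gives
$$
q:=\mathbb P(\Delta_{\hat h}\ge\epsilon)\le2K\exp\Big(-\frac{c_0N}{16\gamma^*}\Big).
$$

It remains to put this in the stated form. Let $A=\log(n/\epsilon)\ge\log4>1$ and $x=T/(\gamma^*\log_2(1/\epsilon))$. We have $2K\le3A$ and $N/\gamma^*\ge x-2\pi$. Hence $q\le CAe^{-c_0x/16}$ for an absolute constant $C$. Choose an absolute $\alpha\in(0,1/2]$ with $C^\alpha\le\sqrt{\log4}$. Since $q\le1$,
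$$
q\le q^\alpha\le A\,e^{-\alpha c_0x/16},
$$
which implies the theorem. $\square$
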